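# On the Price of Stability of Base Station Selection: Sharp Load Thresholds for Pure, Mixed and Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how many selfish transmitters a self-configuring network can serve efficiently. Each of $K$ transmitters selects one of $S$ base stations (BSs), and interference is treated as noise. We study large overloaded networks with equal bandwidths and i.i.d. fading with an exponential tail, such as Rayleigh fading. Both the load $\alpha=K/S$ and the interference-free rate $R$ of a good link are assumed to be $S^{o(1)}$.

A central controller obtains $R+O(1)$ bps/Hz. We prove that every pure Nash equilibrium obtains $[2-\alpha]^+R+O(1)$. The best mixed equilibrium obtains a fraction $[1-\alpha/\ln R]^++o(1)$ of the optimum, so it is asymptotically optimal at every fixed load above one. The best correlated equilibrium remains asymptotically optimal up to the sharp threshold $\alpha=R$. Beyond the thresholds $\ln R$ and $R$, respectively, all mixed and all correlated equilibria collapse to $\log_2e$ bps/Hz. If transmitters may split their power among BSs, all these equilibria have bounded spectral efficiency. This gives an unbounded Braess paradox.

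## I. Introduction

Perlaza, Belmega, Lasaulce and Debbah [1] studied two games in which radio devices maximize their own spectral efficiency. In BS selection a device uses one BS, and in BS sharing it may split its power among several. The question behind their study is how much a network loses by having no central controller. From simulations with at most three BSs and nine transmitters, they concluded that the loss in BS selection is small. They also observed that selection can outperform sharing.

The closest later work is [2], where the second observation is established for $K=S=2$ and supported numerically for larger networks. In [3], the price of anarchy of an access point game with different payoffs is estimated by the replica method. A Braess paradox for another wireless model is proved in [4]. The gain of correlated over Nash equilibria in general games and congestion games is studied in [5]. We know of no earlier determination of the best mixed or correlated equilibrium of the game in [1] for large networks.

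In this paper, we determine the efficiency of the best equilibrium for each of these solution concepts in large overloaded networks, under Assumption (A) of Sec. II. Each transmitter in excess of $S$ wastes one whole band in a pure equilibrium, until no band is left. It wastes only $1/\ln R$ of a band in the best mixed equilibrium. The best correlated equilibrium loses a vanishing fraction of the spectrum until the load reaches $R$. With the fading law and power normalization of [1], efficiency is thus lost at

$$K\sim2S,\qquad K\sim S\ln\ln S,\qquad K\sim S\log_2S,$$

respectively. Hence the conclusion of [1] fails for the pure equilibria of large overloaded networks, but independent randomization restores it at every fixed load. We also show that, for any fixed network with $K>S\geqslant3$, positive gains and arbitrary bandwidths, the mixed price of stability is at most $(S-1)/(S-2)$ in the high signal-to-noise ratio (SNR) limit.

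In the efficient mixed equilibria, some BSs each serve a single transmitter. The excess transmitters play lotteries on the remaining BSs, where a small chance of being alone is worth more than sharing an occupied BS. A lottery is a perturbation of the familiar symmetric equilibrium of multichannel random access. We also use three known ideas: the persistence of regular equilibria [6], a mediator that hides each player's role [5], [7], and the summation of deviation inequalities over players [8]. The main difficulty in the converse is to exclude equilibria in which a strong transmitter captures a BS crowded with weak ones.

## II. System Model

*Notation:* We write $[x]^+=\max(0,x)$ and $c=\log_2e$. An event holds with high probability (w.h.p.) if its probability over the channel gains tends to one. Within a game the gains are fixed, and $\mathbb E$ and $\Pr$ refer to the players' randomization.

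The BSs use disjoint bands, of equal width except in Sec. III-E. Let $P$ be the ratio of the maximum transmit power to the noise power in one band. Let $g_{k,s}$ be the channel gain from transmitter $k$ to BS $s$, and put $G_{k,s}=Pg_{k,s}$. Transmitter $k$ sends a fraction $p_{k,s}\geqslant0$ of its power to BS $s$, with $\sum_sp_{k,s}\leqslant1$. In the sharing game any such vector is allowed. In the selection game one entry equals $1$; lower powers are dominated [1, Prop. 5]. Define

$$L_s=1+\sum_kp_{k,s}G_{k,s},\qquad y_{k,s}=\frac{p_{k,s}G_{k,s}}{L_s},\qquad r_{k,s}=-\log_2(1-y_{k,s}).$$

We call $y_{k,s}$ the *share* of $k$ at $s$. The quantity $r_{k,s}$ is the Shannon rate with interference treated as noise. Put $r_s=\sum_kr_{k,s}$. The payoff of player $k$ is $v_k=\mathbb E\sum_sr_{k,s}$, which is $S$ times the utility in [1]. The network spectral efficiency is

$$W=\frac1S\sum_kv_k=\frac1S\sum_s\mathbb E\,r_s .$$

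*Definition 1 (Equilibria):* A distribution over strategy profiles is a *coarse correlated equilibrium* (CCE) if no player gains by always playing some fixed action instead. It is a *correlated equilibrium* (CE) if no player gains by deviating after learning its own action. A *mixed Nash equilibrium* (NE) is a CE with independent actions, and a *pure* NE is a deterministic one. The *price of stability* of a class of equilibria is $W_{\rm opt}$, the maximum of $W$ over all profiles, divided by the largest $W$ in the class.

**Assumption (A).** The gains are i.i.d. with a fixed law such that $\ln\Pr(g>x)\sim-x/\theta$ as $x\to\infty$, for some $\theta>0$. Put

$$Q=\theta P\ln S,\qquad R=\log_2(1+Q),\qquad\alpha=K/S .$$

We let $S\to\infty$ with $P$ bounded away from zero, $\alpha\geqslant1+\varepsilon$ for a fixed $\varepsilon\in(0,1)$, and $\alpha,R\leqslant S^{o(1)}$.

This assumption is in force except in Sec. III-E. It covers Rayleigh, Rician and Nakagami fading, and it implies $R\to\infty$. In [1], $\theta=1$ and $P$ is proportional to $S$, so that $R\sim\log_2S$. For every fixed $t>0$,

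$$\Pr(G_{k,s}\geqslant tQ)=S^{-t+o(1)}.\tag{1}$$

Fix $\delta\in(0,1/100]$ and put $m=\lceil S^{1-\delta}\rceil$. A link is *strong* if $G_{k,s}\geqslant(1-2\delta)Q$. Limits in $\delta$ are always taken after $S\to\infty$.

*Proposition 2:* W.h.p. the following hold.

(a) All $G_{k,s}$ are at most $3Q$, and at most $S^{1-\delta/2}$ of them exceed $(1+\delta)Q$.

(b) Between any $m$ transmitters and any $m$ BSs there is a strong link.

*Proof:* Part (a) follows from (1) and Markov's inequality, since $KS=S^{2+o(1)}$. Part (b) fails with probability at most $(KS)^m\exp(-m^2S^{-1+2\delta+o(1)})\to0$. ∎

We assume (a) and (b) from now on. Our bounds on arbitrary equilibria use no other property of the gains, so their error terms are uniform over equilibria.

*Proposition 3:* Consider any power allocation. If all shares at BS $s$ are at most $y\in(0,1)$, then

$$r_s\leqslant\frac{-\log_2(1-y)}{y}\leqslant\frac c{1-y}.\tag{2}$$

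If $G'$ is the second largest of the received powers $p_{k,s}G_{k,s}$ at $s$, then

$$r_s\leqslant2+\log_2\Big(1+\frac{3Q}{1+G'}\Big)\leqslant R+4.\tag{3}$$

In both games, $R-2\leqslant W_{\rm opt}\leqslant R+4$ w.h.p.

*Proof:* The shares at $s$ sum to less than one, and $-\log_2(1-y)/y$ is increasing. This gives (2). Every share except the largest is at most $1/2$, so these shares contribute at most $2$. The logarithm in (3) bounds the remaining rate.

For the lower bound we use the theorem of Erdős and Rényi [9]: a random bipartite graph on $n+n$ vertices, with edge probability much larger than $(\ln n)/n$, has a perfect matching w.h.p. By (1), we can place $S-1$ transmitters alone on links with $G_{k,s}\geqslant Q/2$, and put all the others on the last BS. Then $W\geqslant(1-1/S)(R-1)$. ∎

## III. Base Station Selection Games

### A. The Value of Entering a Base Station

Fix a CCE of the selection game. A newcomer with received power $Q$ would obtain at BS $s$ the expected rate

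$$A_s=\mathbb E\log_2(1+1/z_s),\qquad z_s=L_s/Q .$$

Let $A>0$ be the $m$-th largest of the $A_s$. Call a transmitter *regular* if $v_k\geqslant(1-2\delta)A$. Call a BS *regular* if it satisfies three conditions: $A_s\leqslant A$; none of its links exceeds $(1+\delta)Q$; and the expected number of irregular transmitters on it is at most $1/2$. By (2), at a regular BS,

$$r_s\leqslant\frac2\delta\ \text{ if }z_s\geqslant1+2\delta,\qquad r_s\leqslant\frac c{1-2\delta}\ \text{ if }z_s\geqslant\frac1\delta.\tag{4}$$

We also use the function

$$D(z)=\alpha\log_2(1+1/z)-2c+c\,(z+1)/\alpha .$$

It is nonnegative because $\log_2(1+1/z)\geqslant c/(z+1)$.

*Proposition 4:* In every CCE, fewer than $m$ transmitters and at most $4S^{1-\delta/2}$ BSs are irregular. The irregular BSs contribute $o(1)$ to $W$. If $\alpha\to\infty$, then

$$0\leqslant\frac1S\sum_{s\text{ regular}}\mathbb E\,D(z_s)\leqslant\frac W{1-3\delta}-(1-\delta)c+o(1),\tag{5}$$

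and consequently $W\geqslant c-o(1)$.

*Proof:* If $(k,t)$ is strong, then by always choosing $t$ player $k$ obtains at least

$$\mathbb E\log_2\big(1+(1-2\delta)/z_t\big)\geqslant(1-2\delta)A_t .$$

An irregular transmitter therefore has no strong link to the $m$ BSs with the largest $A_t$. By Prop. 2(b), there are fewer than $m$ such transmitters. The three conditions on a BS exclude at most $m$, $S^{1-\delta/2}$ and $2m$ BSs. By (3), these contribute $O(RS^{-\delta/2})=o(1)$ to $W$.

Summing the payoffs of the regular transmitters gives $W\geqslant(1-3\delta)\alpha A$. Also, $\sum_{s\text{ regular}}z_s\leqslant(1+\delta)K+S/Q$. These two bounds give (5). Letting $\delta\to0$ gives the last claim. ∎

### B. Equilibria in Pure Strategies

Pure equilibria exist because the game has a potential [1].

*Proposition 5:* W.h.p., every pure NE satisfies $W=[2-\alpha]^+R+O(1)$.

*Proof:* Take $\delta=1/100$. Since $K-m>S$, some regular transmitter shares its BS with one that is at least as strong, and so has rate at most $1$. Hence $A\leqslant1/(1-2\delta)$, and $L_s\geqslant Q/2$ at every regular BS. In particular, no regular BS is empty. At least $2S-K-8S^{1-\delta/2}$ of them therefore hold exactly one transmitter, whose rate is $\log_2L_s\geqslant R-2$. This proves the lower bound.

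If $z_s\geqslant1+2\delta$ at every regular BS, then $W=O(1)$ by (4). Otherwise $A\geqslant\log_2(1+1/(1+2\delta))$. Every regular transmitter then has rate above $\log_2(3/2)$, that is, share above $1/3$. No BS holds three regular transmitters, so at least $K-m-S$ BSs hold two. At these BSs all shares are below $2/3$. By (2) and (3),

$$W\leqslant3c+(2-\alpha+m/S)(R+4).\qquad∎$$

### C. Equilibria in Mixed Strategies

Let $q_{k,s}$ denote the probability that player $k$ selects BS $s$.

*1) Determination of a lottery:* Consider a block of $n\geqslant2$ transmitters confined to $d\geqslant3$ BSs that nobody else uses. Let $v_{k,s}$ be the expected rate of $k$ when it selects $s$, and put $\xi_d=\ln\frac d{d-1}\in[\frac1d,\frac1{d-1}]$.

---

**Algorithm 1** Lottery Algorithm

Start from $q_{k,s}=1/d$ and repeat:

1. Each BS $s$ collects the rates $v_{j,s}$ and broadcasts $M_s=\big(\prod_jv_{j,s}\big)^{1/(n-1)}$.
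2. Each transmitter $k$ computes $\omega_{k,s}=(1-q_{k,s})\,v_{k,s}/M_s$.
3. Each transmitter $k$ sets $q_{k,s}\leftarrow1-(d-1)\,\omega_{k,s}/\sum_t\omega_{k,t}$.

---

Unlike reinforcement learning, this rule moves a player away from the BSs where its relative rate is high.

*Proposition 6:* Suppose that all $G_{k,s}$ in the block lie in $[\Gamma,2\Gamma]$. Put $R_0=\log_2(1+\Gamma)$, and assume that

$$V:=R_0\,e^{-n/(d-2)}\geqslant60d^2 .$$

Then Alg. 1 converges geometrically to an exact NE of the block. In this NE every payoff is at least $V$, and $x_{k,s}=-\ln(1-q_{k,s})$ satisfies $|x_{k,s}-\xi_d|\leqslant24/V$.

*Proof:* We work with the maximum norm on the box $|x_{k,s}-\xi_d|\leqslant\xi_d/d$. There, $x_{k,s}\leqslant1/(d-2)$ and $q_{k,s}\geqslant1/(3d)$. The rate $v_{k,s}$ is defined on the whole box by letting each $j\ne k$ be present at $s$ independently with probability $q_{j,s}$. Put

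$$X_{k,s}=\sum_{j\ne k}x_{j,s},\qquad f_{k,s}=X_{k,s}+\ln(v_{k,s}/R_0).$$

Let $r(J)$ be the rate of $k$ at $s$ when the set of other transmitters present is $J$. Then $R_0\leqslant r(\emptyset)\leqslant R_0+1$, and $r(J)\leqslant3/|J|$ for $J\ne\emptyset$. Since $\Pr(J=\emptyset)=e^{-X_{k,s}}\geqslant V/R_0$, we obtain

$$v_{k,s}\geqslant V,\qquad0\leqslant f_{k,s}\leqslant4/V .$$

Differentiating the identity $R_0e^{f_{k,s}}=\sum_Jr(J)\prod_{j\in J}(e^{x_{j,s}}-1)$ gives

$$\sum_{j\ne k}\Big|\frac{\partial f_{k,s}}{\partial x_{j,s}}\Big|=\sum_{j\ne k}\frac{\mathbb E[r(J)\mathbb 1_{j\in J}]}{q_{j,s}\,v_{k,s}}\leqslant\frac{9d}V .$$

Now define

$$h_{k,s}=\frac1{n-1}\sum_jf_{j,s}-f_{k,s},\qquad t_k=\ln\frac{\sum_se^{-h_{k,s}}}{d-1},\qquad\Phi(x)_{k,s}=t_k+h_{k,s}.$$

Substitution shows that $e^{-h_{k,s}}$ is a constant multiple of $\omega_{k,s}$, so $\Phi$ is one round of Alg. 1. As a function of $f$, it is $6$-Lipschitz, and all its entries equal $\xi_d$ at $f=0$. Hence $|\Phi(x)_{k,s}-\xi_d|\leqslant24/V\leqslant\xi_d/d$, and $\Phi$ has Lipschitz constant at most $54d/V<1/2$. The iteration therefore converges to a fixed point.

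At the fixed point, the choice of $t_k$ gives $\sum_sq_{k,s}=1$. Since $\sum_{j\ne k}h_{j,s}=f_{k,s}$,

$$\ln(v_{k,s}/R_0)=f_{k,s}-X_{k,s}=-\sum_{j\ne k}t_j .$$

This does not depend on $s$, so every player is indifferent among the $d$ BSs. ∎

*2) Existence of efficient equilibria:* We now assemble many lotteries. Their sizes must add up exactly, and no player may prefer another lottery to its own.

*Proposition 7:* Let $\alpha\leqslant(1-\varepsilon)\ln R$, and fix an integer $d\geqslant5$ with $(1-\varepsilon)d<d-4$. W.h.p. there is a mixed NE with $v_k\geqslant R^{1/d}$ for all $k$ and

$$\frac WR\geqslant1-(1+o(1))\,\frac d{d-4}\cdot\frac{\alpha-1}{\ln R}.$$

*Proof:* *Block sizes.* By the prime number theorem, there is a prime $a\sim(d-4)\ln R$. Put $n=a+d$, and choose an integer $n'$ with

$$(n'-1)\,\xi_{d+1}\leqslant(n-\tfrac12)\,\xi_d\leqslant n'\xi_{d+1}.$$

We use blocks of two types: $n$ transmitters on $d$ BSs, and $n'$ transmitters on $d+1$ BSs. Any two blocks, of types $(n_i,d_i)$ and $(n_j,d_j)$, satisfy

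$$n_j\xi_{d_j}\geqslant(n_i-1)\,\xi_{d_i}+\frac1{2d}.\tag{6}$$

Since $1<\xi_d/\xi_{d+1}\leqslant\frac{d+1}{d-1}<2$, the number $a'=n'-d-1$ lies strictly between $a$ and $2a$ for large $S$. It is thus coprime to $a$. As $K-S\geqslant\varepsilon S>aa'$, we can write $K-S=ba+b'a'$ with integers $b\geqslant0$ and $0\leqslant b'<a$.

Take $b$ blocks of the first type and $b'$ of the second, on disjoint sets of BSs. They occupy a fraction

$$(1+o(1))\,\frac d{d-4}\cdot\frac{\alpha-1}{\ln R}<1\tag{7}$$

of the BSs. Each remaining BS is reserved for one transmitter, its *owner*. There are exactly $K$ places in total.

*Assignment.* Put $\Gamma=Q/(2d+2)$, so that $R_0=R-O(1)$. A transmitter is eligible for a block or a reserved BS if all its $G_{k,s}$ there lie in $[\Gamma,2\Gamma]$. These events are independent, and by (1) each has probability at least $S^{-2/3}$. Each therefore dominates the union of $n'$ independent events of probability $S^{-2/3}/n'$.

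It follows that the eligibility graph between transmitters and places can be coupled to contain a random bipartite graph with that edge probability. By [9], it has a perfect matching w.h.p. We assign the transmitters accordingly.

For both types, $n_i/(d_i-2)\leqslant n/(d-3)+1$. Hence $V\geqslant R^{1/(d-3)-o(1)}$, and Prop. 6 applies. Let each block play that equilibrium, and let each owner select its own BS.

*Deviations.* Moving to an occupied BS yields at most $\log_2(1+3Q/\Gamma)=O(1)$. Every payoff tends to infinity, so nobody moves to another player's reserved BS.

Since $n_j/V\to0$, a BS of block $j$ is empty with probability $(1+o(1))e^{-n_j\xi_{d_j}}$. An outsider who moves there obtains at most

$$(1+o(1))\,R\,e^{-n_j\xi_{d_j}}+O(1).\tag{8}$$

This is $o(R)$, so owners do not move. A member $k$ of another block $i$ has $v_k\geqslant(1-o(1))Re^{-(n_i-1)\xi_{d_i}}$. By (6), the quantity (8) is at most $(e^{-1/(2d)}+o(1))v_k<v_k$.

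The profile is therefore an exact NE. Each owner obtains $R-O(1)$, so (7) gives the bound on $W$. ∎

*3) Limits on efficiency:* Fix any mixed NE, and let $\lambda_s=\sum_{k\text{ regular}}q_{k,s}$. Then $\sum_s\lambda_s\geqslant K-m$.

Suppose that $\lambda_s>1$. Among the regular transmitters with $q_{k,s}>0$, let $k$ have the smallest gain at $s$. Let $N$ be the number of other regular transmitters present at $s$. The rate of $k$ there is at most $R+2$ if $N=0$, and at most $c/N$ otherwise. For $N\geqslant1$,

$$\frac1N\leqslant\frac1{N+1}+\frac3{(N+1)(N+2)}=\int_0^1\big(1+3(1-t)\big)t^N\,dt .$$

By independence, $\mathbb E\,t^N\leqslant e^{-(\lambda_s-1)(1-t)}$. Since $s$ is in the support of $k$, its expected rate there equals $v_k$. We conclude that

$$(1-2\delta)A\leqslant(R+2)\Pr(N=0)+\frac c{\lambda_s-1}+\frac{3c}{(\lambda_s-1)^2},\qquad\Pr(N=0)\leqslant e^{1-\lambda_s}.\tag{9}$$

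*Proposition 8:* W.h.p., every mixed NE satisfies

$$\frac WR\leqslant1-(1-o(1))\min\Big\{1,\frac{\alpha-1}{\ln R}\Big\}.$$

*Proof:* Take $\delta=1/100$. At a regular BS, $\Pr(z_s<1+2\delta)\leqslant2A$ by Markov's inequality. By (3) and (4), $W\leqslant2A(R+4)+O(1)$. If $A\leqslant(\ln R)^{-1/2}$, then $W=o(R)$ and we are done.

Assume that $A>(\ln R)^{-1/2}$. Whenever $\lambda_s\geqslant\frac14\ln R$, the two fractions in (9) are $o(A)$, and so

$$A\leqslant2(R+2)\Pr(N=0).\tag{10}$$

It follows that $\lambda_s\leqslant\Lambda:=\ln R+\ln\ln R$ for every $s$. We claim that, uniformly over regular BSs,

$$\mathbb E\,r_s\leqslant R+4-(1-o(1))\,R\,\frac{\lambda_s-1}\Lambda.\tag{11}$$

The proposition follows by summation, since $\sum_{s\text{ regular}}(\lambda_s-1)\geqslant(\alpha-1-o(1))S$. For $\lambda_s\leqslant1$, the claim follows from (3). Write $\lambda=\lambda_s$ in the two remaining cases.

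*Case 1: $1<\lambda<\frac14\ln R$.* We first show that every regular $k$ with $q_{k,s}>0$ has $(1+G_{k,s})^3>Q$. Suppose not, and write $G=G_{k,s}$. For every $L\geqslant1$ we have $G(2L+G)(L+G)\leqslant(1+G)^3L^2\leqslant QL^2$, that is,

$$\Big(1+\frac GL\Big)^2\leqslant1+\frac Q{L+G}.$$

Take for $L$ the noise plus interference seen by $k$ at $s$, so that $L_s\leqslant L+G$. Taking logarithms and expectations gives $A_s\geqslant2v_k>A$. This contradicts the regularity of $s$.

Let $N'$ be the number of regular transmitters present at $s$. By (3) and the bound just proved, $r_s\leqslant\frac23R+4$ when $N'\geqslant2$. Reveal the transmitters one at a time until two are found present. The expected number of further ones is at most $\lambda$, so

$$\lambda-1\leqslant\mathbb E[N'-1]^+\leqslant(1+\lambda)\Pr(N'\geqslant2).$$

Hence $\mathbb E\,r_s\leqslant R+4-\frac{R(\lambda-1)}{3(\lambda+1)}$. This implies (11), because $3(\lambda+1)\leqslant\Lambda$.

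*Case 2: $\frac14\ln R\leqslant\lambda\leqslant\Lambda$.* It suffices to prove that $\mathbb E\,r_s=o(R)$. Order the regular transmitters with $q_{k,s}>0$ by decreasing gain, ending with the one chosen for (9). Let $T$ be the shortest initial segment with $\sum_{k\in T}q_{k,s}\geqslant\lambda/2$. This sum is at most $\lambda/2+1$, so the last transmitter is not in $T$.

Let $G_T$ be the smallest $G_{k,s}$ in $T$, and let $\tau$ be the probability that no member of $T$ is present. Then (10) gives

$$A\leqslant2(R+2)\,\tau\,e^{2-\lambda/2}.$$

In particular, $\tau>0$.

With probability at least $\tau/2$, neither a member of $T$ nor an irregular transmitter is present. Conditionally on this event, the mean of $L_s$ is at most $1+\lambda G_T$. By Jensen's inequality,

$$A\geqslant A_s\geqslant\frac\tau2\log_2\Big(1+\frac Q{1+\lambda G_T}\Big).$$

Comparing the two bounds and cancelling $\tau$, we obtain

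$$\log_2\Big(1+\frac{3Q}{1+G_T}\Big)\leqslant\log_2(3\lambda)+4(R+2)e^{2-\lambda/2}=o(R).$$

By Chebyshev's inequality, at least two members of $T$ are present with probability $1-o(1)$. On that event $G'\geqslant G_T$ in (3). Thus $\mathbb E\,r_s=o(R)$. ∎

*Proposition 9:* If $\alpha\geqslant(1+\varepsilon)\ln R$, then w.h.p. every mixed NE satisfies $W=c+o(1)$.

*Proof:* Choose $\delta$ with $(1-5\delta)(1+\varepsilon)>1$. Some BS has $\lambda_s\geqslant\alpha-o(1)$. Since $\alpha Re^{-\alpha}\to0$, (9) gives $(1-2\delta)\alpha A\leqslant c+o(1)$.

At a regular BS, Jensen's inequality gives $A\geqslant A_s\geqslant c/(\mathbb E z_s+1)$. Hence $\mathbb E z_s\geqslant(1-3\delta)\alpha$. The variable $Y=(L_s-1)/((1+\delta)Q)$ is a sum of independent variables in $[0,1]$, with mean $\nu\geqslant(1-4\delta)\alpha$. By the Chernoff bound,

$$\Pr(z_s<1/\delta)\leqslant\Pr(Y\leqslant1/\delta)\leqslant e^{-\nu}(e\nu\delta)^{1/\delta}\leqslant e^{-(1-5\delta)\alpha}=o(1/R).$$

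By (3) and (4), $W\leqslant c/(1-2\delta)+o(1)$. Let $\delta\to0$. The matching lower bound is in Prop. 4. ∎

### D. Correlated Equilibria

Under independence, the probability of being alone decays exponentially with the load of a BS. A mediator can make it inversely proportional to the load.

*Proposition 10:* If $\alpha\leqslant(1-\varepsilon)R$, then w.h.p. there is a CE with $W=(1-o(1))R$.

*Proof:* Choose $\delta$ with $\log_2(1+\frac{1+\delta}{1-2\delta})<1+\varepsilon/2$. Fix an integer $d$ with $(1-1/d)/(1-\varepsilon)>1+\varepsilon/2$. Split the BSs into $d$ fixed classes of nearly equal size.

Call a transmitter *exceptional* if one of its links exceeds $(1+\delta)Q$. Put $w_k=3$ if $k$ is exceptional and $\alpha\geqslant4$, and $w_k=1$ otherwise.

Let $\pi=S^{-1+2\delta+o(1)}$ be the probability that a link is strong. The probability that a given link is strong and its transmitter exceptional is $o(\pi)$. By Chernoff and union bounds, w.h.p.:

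- every transmitter has $(1+o(1))S\pi/d$ strong links in every class;
- at every BS $s$, the sum $Z_s$ of the weights $w_k$ over strong links $(k,s)$ is $(1+o(1))K\pi$.

Put $\mu_{k,s}=w_k/Z_s$ on strong links and $\mu_{k,s}=0$ elsewhere. Then $\sum_k\mu_{k,s}=1$ and $\sum_s\mu_{k,s}=(1+o(1))w_k/\alpha\leqslant1$. The bipartite matching polytope is integral. Hence there is a random matching that covers every BS and contains $(k,s)$ with probability $\mu_{k,s}$.

The mediator draws this matching and, independently, a uniform class. It sends each matched transmitter to its partner. It sends each other transmitter along a uniformly chosen strong link into the drawn class. A transmitter is told only its own BS.

For a strong link $(k,s)$, the probability that $k$ is sent to $s$ is at most $\mu_{k,s}+(1+o(1))/(S\pi)$. The probability that it is sent there and is alone is at least $(1-1/d)\mu_{k,s}$. Its expected rate, given this recommendation, is therefore at least

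$$\Big(1-\frac1d-o(1)\Big)\frac{w_kR}{w_k+\alpha}.$$

This exceeds $(1+\varepsilon/2)w_k$ for large $S$, and it exceeds $3$ when $\alpha<4$.

Every BS always holds a transmitter on a strong link. A deviation thus yields less than $1+\varepsilon/2$ to a non-exceptional player, and at most $\log_2(1+\frac3{1-2\delta})<3$ to an exceptional one. The distribution is an exact CE, with $W\geqslant(1-1/d-o(1))R$. Let $d\to\infty$. ∎

*Proposition 11:* If $\alpha\geqslant(1+\varepsilon)R$, then w.h.p. every CCE satisfies $W=c+o(1)$.

*Proof:* Put $\kappa=1/(1+\varepsilon/2)$. Choose $\delta$ so small that $\kappa<1-3\delta$ and $\kappa(1+\varepsilon)\log_2(1+\frac1{1+2\delta})>1$. For large $S$, every outcome at a regular BS satisfies

$$r_s\leqslant\frac c{1-2\delta}+\kappa D(z_s).$$

Indeed, for $z_s\geqslant1/\delta$ this follows from (4) and $D\geqslant0$. For $1+2\delta\leqslant z_s<1/\delta$, the rate is bounded by (4), while $D(z_s)\geqslant\alpha\log_2(1+\delta)-2c\to\infty$. For $z_s<1+2\delta$, the choice of $\delta$ gives $\kappa D(z_s)\geqslant R+4$.

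Averaging and using (5), we obtain

$$\Big(1-\frac\kappa{1-3\delta}\Big)W\leqslant\frac c{1-2\delta}-\kappa(1-\delta)c+o(1).$$

Letting $\delta\to0$ gives $W\leqslant c+o(1)$. The lower bound is in Prop. 4. ∎

### E. Networks of Fixed Size

At high SNR, the lottery needs no statistical assumption. In this subsection only, BS $s$ has a fraction $b_s>0$ of the total bandwidth, with $b_1\leqslant\dots\leqslant b_S$. As in [1], its rates are weighted by $b_s$. Its noise power is $b_s/\rho$ times the maximum transmit power.

*Proposition 12:* Fix $K>S\geqslant3$, the bandwidths and any positive gains. As $\rho\to\infty$, the mixed price of stability has limit superior at most $(S-1)/(S-2)$, and the correlated price of stability tends to $1$.

*Proof:* Divide all utilities by $\log_2\rho$. They converge to those of the game in which a player receives $b_s$ if it is alone at $s$, and $0$ otherwise. The optimum of that game is $1-b_1$.

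Give BSs $3,\dots,S$ one owner each. Let each of the other $n=K-S+2$ players choose BS $1$ with probability $q_k$ and BS $2$ otherwise. In the limit game, the indifference equations are

$$b_1\prod_{j\ne k}(1-q_j)=b_2\prod_{j\ne k}q_j .$$

They have a symmetric solution in $(0,1)^n$. The Jacobian there has zero diagonal and equal nonzero off-diagonal entries, so it is invertible. By the implicit function theorem, a nearby solution exists for large $\rho$.

All other deviations are strictly unprofitable in the limit, and hence for large $\rho$. A lottery player would receive $0$, and the owner of $s$ would receive less than $b_2\leqslant b_s$. The limiting efficiency ratio is at most $(1-b_1)/(1-b_1-b_2)$. This is at most $(S-1)/(S-2)$, because $b_2\leqslant(1-b_1)/(S-1)$.

For the CE, designate BS $1$ with probability $1-\eta$ and BS $2$ with probability $\eta$. Assign $S-1$ distinct players uniformly at random to the other BSs, and send the rest to the designated one. Every recommendation leaves a positive probability of being alone, and no BS is ever empty. This is a CE for large $\rho$. Let $\eta\to0$. ∎

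No such bound holds for pure equilibria. With equal gains, equal bandwidths and $K\geqslant2S$, the numbers of transmitters on two BSs differ by at most one in a pure NE. Every BS is then shared, and $W$ stays bounded as $\rho\to\infty$.

## IV. Base Station Sharing Games

We return to Assumption (A). Neyman [10] proved that, in a game with convex strategy sets, bounded payoffs and a continuously differentiable concave potential, every CE is a mixture of pure profiles that maximize the potential. The sharing game has such a potential, namely $\sum_s\log_2L_s$ [1]. Its correlated equilibria are therefore mixtures of pure NE.

*Proposition 13:* W.h.p., every pure NE, mixed NE and CE of the sharing game satisfies

$$W\leqslant\alpha\log_2\frac\alpha{\alpha-1}+o(1).$$

*Proof:* It suffices to consider a pure NE. Put $\beta_k=\max_sG_{k,s}/L_s$. By water-filling, a player with $\beta_k>0$ spends all its power on BSs that attain this maximum. Hence $\sum_sy_{k,s}=\beta_k$ and $\sum_k\beta_k\leqslant S$.

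Let $H$ be the $m$-th largest of the numbers $Q/L_s$. By Prop. 2(b), at least $K-m$ players have $\beta_k\geqslant(1-2\delta)H$. Thus $H\leqslant1/((1-3\delta)\alpha)$. Outside a set of at most $m+S^{1-\delta/2}$ BSs, all shares are then at most $\frac{1+\delta}{(1-3\delta)\alpha}$, which is below $1$ for small $\delta$. Apply (2) to these BSs and (3) to the others, and let $\delta\to0$. ∎

## V. Performance Analysis

We collect the large-network results in one statement.

*Theorem 14:* Under Assumption (A), the following hold w.h.p.

1. In both games, $W_{\rm opt}=R+O(1)$.
2. Every pure NE of the selection game has $W=[2-\alpha]^+R+O(1)$.
3. The best mixed NE of the selection game satisfies
$$1-\frac W{W_{\rm opt}}=(1+o(1))\min\Big\{1,\frac{\alpha-1}{\ln R}\Big\}.$$
If $\alpha\geqslant(1+\varepsilon)\ln R$, every mixed NE has $W=\log_2e+o(1)$.
4. If $\alpha\leqslant(1-\varepsilon)R$, the best CE of the selection game has $W=(1-o(1))W_{\rm opt}$. If $\alpha\geqslant(1+\varepsilon)R$, every CCE, and hence every CE, has $W=\log_2e+o(1)$.
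5. Every NE and CE of the sharing game has $W=O(1)$.

*Proof:* Items 1, 2, 4 and 5 are Props. 3, 5, 10, 11 and 13. For item 3, pass to a subsequence along which $\alpha/\ln R$ converges in $[0,\infty]$. If the limit is below one, combine Prop. 8 with Prop. 7 and let $d\to\infty$. Otherwise combine Prop. 8 with $W\geqslant0$. Replacing $R$ by $W_{\rm opt}$ changes the ratio by $O(1/R)=o(1/\ln R)$. The last claim of item 3 is Prop. 9. ∎

The limiting prices of stability of the selection game are as follows.

| Load | Pure | Mixed | Correlated |
|---|---|---|---|
| fixed $\alpha\in(1,2)$ | $1/(2-\alpha)$ | $1$ | $1$ |
| $2\leqslant\alpha=o(\ln R)$ | $\infty$ | $1$ | $1$ |
| $\alpha\sim t\ln R$, $0<t<1$ | $\infty$ | $1/(1-t)$ | $1$ |
| $\ln R\leqslant\alpha\leqslant(1-\varepsilon)R$ | $\infty$ | $\infty$ | $1$ |
| $\alpha\geqslant(1+\varepsilon)R$ | $\infty$ | $\infty$ | $\infty$ |

The theorem also strengthens the Braess paradox of [1], [2]. For $1+\varepsilon\leqslant\alpha\leqslant(1-\varepsilon)\ln R$, restricting each transmitter to one BS multiplies the spectral efficiency of the best mixed NE by a factor of order at least $R$. Almost every transmitter benefits. In the sharing game $\sum_kv_k=O(S)$, so all but $o(K)$ players have $v_k\leqslant R^{1/(2d)}$. In the equilibrium of Prop. 7, every player has $v_k\geqslant R^{1/d}$.

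## VI. Concluding Remarks

Under Assumption (A), the efficiency of self-configuration depends on the randomness available to the devices. A selfish transmitter can secure about one bit by intruding on a band with a single occupant, so an efficient equilibrium must offer it at least that much elsewhere. Independent lotteries of load $\lambda$ offer about $Re^{-\lambda}$, and a mediator offers about $R/\alpha$. This explains the thresholds $\ln R$ and $R$.

The results are asymptotic, and the loss $(\alpha-1)/\ln R$ vanishes slowly. The efficient mixed equilibrium requires roles to be assigned once per channel realization, and Alg. 1 uses exact expected rates. We do not claim that uncoordinated learning reaches it. Unequal bandwidths in large networks, and the transition window $\alpha\sim R$, remain open.

## References

[1] S. M. Perlaza, E. V. Belmega, S. Lasaulce, and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," arXiv:0908.1667, 2009.

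[2] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," arXiv:1112.1895, 2011.

[3] P. Mertikopoulos and A. L. Moustakas, "Correlated anarchy in overlapping wireless networks," arXiv:0805.0963, 2008.

[4] M. Dinitz and M. Parter, "Braess's paradox in wireless networks: The danger of improved technology," arXiv:1308.0173, 2013.

[5] I. Ashlagi, D. Monderer, and M. Tennenholtz, "On the value of correlation," *J. Artif. Intell. Res.*, vol. 33, 2008.

[6] J. C. Harsanyi, "Oddness of the number of equilibrium points: A new proof," *Int. J. Game Theory*, vol. 2, 1973.

[7] R. J. Aumann, "Subjectivity and correlation in randomized strategies," *J. Math. Econ.*, vol. 1, 1974.

[8] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[9] P. Erdős and A. Rényi, "On random matrices," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1964.

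[10] A. Neyman, "Correlated equilibrium and potential games," *Int. J. Game Theory*, vol. 26, 1997.
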